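\documentclass[12pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\let\theta\vartheta
\let\phi\varphi
\let\eps\varepsilon
\newcommand{\R}{\mathbb{R}}
\newcommand{\dt}{\partial_t}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\intQ}{\int_Q}
\newcommand{\intQt}{\int_{Q_t}}
\newcommand{\ZD}{\mathcal{Z}_D}
\newcommand{\ZN}{\mathcal{Z}_N}
\newcommand{\Uad}{\mathcal{U}_{ad}}
\newcommand{\calJ}{\mathcal{J}}
\newcommand{\calH}{\mathcal{H}}
\newcommand{\Beta}{\widehat\beta}
\newcommand{\umin}{u_{\min}}
\newcommand{\umax}{u_{\max}}
\newcommand{\LH}[1]{L^{#1}(0,T;H)}

\begin{document}

\title{A short proof of the optimality conditions\\
for a phase field system with a possibly singular potential}
\author{Claude}
\date{Autonomous unpublished manuscript}
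\maketitle

\begin{abstract}
We give a short, self-contained proof of the first order necessary optimality
conditions of Colli, Gilardi, Marinoschi and Rocca for the distributed control
of a three-dimensional Caginalp system. As in their work, the monotone
nonlinearity is defined on an open interval and may be logarithmic, the initial
temperature lies in $H^1_0\cap L^\infty$, and the initial phase lies in $H^2$,
satisfies the Neumann condition and is separated from the singularities.
The nonlinearities need only be $C^1$, rather than~$C^2$.
The state system and the adjoint system are reduced to the same scalar equation,
and one stability estimate for that equation drives the argument. The proof uses
neither the linearized system nor any limit of approximating problems.

\medskip
\noindent{\bf Key words:} Caginalp system, singular potentials, optimal control,
separation property, adjoint system, increment formula.

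\medskip
\noindent{\bf AMS (MOS) Subject Classification:} 49K20, 49J20, 35K55, 80A22.
\end{abstract}

\section{Introduction}

We consider the controlled phase field system of Caginalp type (see~\cite{Cag})
\begin{align}
 &\dt\theta-\Delta\theta+\dt\phi=mu
 \quad\text{and}\quad
 \dt\phi-\Delta\phi+\beta(\phi)+\pi(\phi)\ni\theta
 &&\text{in }Q:=(0,T)\times\Omega, \label{Isys}\\
 &\theta=0\quad\text{and}\quad\partial_n\phi=0
 &&\text{on }(0,T)\times\partial\Omega, \label{Ibc}
\end{align}
with prescribed initial values. The unknowns are the relative temperature
$\theta$ and the order parameter $\phi$, and the control $u$ acts through a given
weight $m$. The derivative of the double-well potential is split into a maximal
monotone graph $\beta$ and a Lipschitz function~$\pi$. The quartic potential
corresponds to $\beta(r)=r^3$, the logarithmic one to
$\beta(r)=\ln\frac{1+r}{1-r}$ on $(-1,1)$, and the double obstacle to the
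subdifferential of the indicator function of $[-1,1]$. The problem is to minimize
\begin{equation}
 \calJ(u):=\frac12\intQ\bigl(g(\phi)-\chi\bigr)^2
 +\frac\kappa2\intQ(\theta-\theta_Q)^2 \label{cost}
\end{equation}
under pointwise bounds on $u$. If $g$ approximates the characteristic function
of a small interval around $0$, the first term steers the diffuse interface
towards a target described by~$\chi$.

The control of phase field systems with regular potentials goes back at least
to~\cite{HJ}. The present problem was solved by Colli, Gilardi, Marinoschi and
Rocca in~\cite{CGMR} (see also their review~\cite{CGMR2}). Their main result,
\cite[Thm.~2.7]{CGMR}, is a pointwise variational inequality involving the adjoint
state. It covers the quartic and logarithmic potentials, but not the double
obstacle. Its proof starts from a series of formal energy estimates, to be
justified by regularization and compactness. An $L^p$ estimate for a Yosida
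approximation, with $p\to\infty$, then keeps $\phi$ away from the singularities.
Next, the linearized system is solved, the control-to-state mapping is shown to be
Fr\'echet differentiable, the adjoint system is solved by a Faedo--Galerkin scheme,
and the linearized variables are eliminated by duality. Later papers on related
systems, such as \cite{CGM,CSS,CCR}, also pass through the differentiability of the
control-to-state mapping.

Our aim is to reach the same theorem with much less. Let $G$ be the solution
operator of the Dirichlet heat equation with zero initial value, and let $K:=\dt G$.
After elimination of the temperature, \eqref{Isys} takes the form
\begin{equation}
 \dt y-\Delta y+K(y-y_0)+F(t,x,y)=f, \qquad y(0)=y_0. \label{Iscalar}
\end{equation}
The adjoint system, read backwards in time, reduces to \emph{the same equation with
the same operator}~$K$. This operator is monotone, has norm at most one in $L^2$,
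and commutes with time delays. Hence, for Lipschitz $F$, equation \eqref{Iscalar} is
solved by the contraction principle, and it obeys a stability estimate that involves
only a lower bound for the slope of~$F$. That estimate is used twice.
Applied to a solution and its own delay, it bounds $\dt\phi$, and then $\theta$,
independently of any truncation of the potential; explicit barriers then show that
one fixed truncation is never active. Applied to two controls, it controls the
remainder in an exact formula for the increment of the cost, and the optimality
condition follows.

In this way, the estimates on the way to the main theorem reduce to one, and the
Yosida and Galerkin approximations, the compactness arguments, the linearized system
and the differentiability theorem all disappear. Apart from textbook tools, we quote
only two facts about the linear heat equation. We do not reprove the
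Fr\'echet differentiability or the higher regularity of $\phi$ established
in~\cite{CGMR}, since they are no longer needed.

Several ingredients are known. The monotonicity of $K$ restates the cancellation
that \cite{CGMR} obtains by integrating the first equation in time, and the order in
which we bound $\dt\phi$, $\theta$ and $\phi$ is also taken from there. Comparing a
solution with its translates is classical for monotone evolution equations
\cite[Ch.~III]{Brezis}. For the Caginalp system, separation by comparison appears
in~\cite{GPS}, and separation is used to construct solutions in~\cite{CM}. Increment
formulas go back to Rozonoer~\cite{Roz}; see \cite{RZ} for semilinear parabolic
equations, and \cite{LS,CPSA} for related ways of representing the variation of a
cost. Our contribution is to base the whole proof on the single
equation~\eqref{Iscalar}.

Section~\ref{STATEMENT} contains the assumptions and the statements.
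Equation~\eqref{Iscalar} is studied in Section~\ref{AUX} and applied to the state
system in Section~\ref{STATE}. Section~\ref{OPTIMUM} recovers the existence of an
optimal control for general graphs $\beta$ and is not used elsewhere. The main
theorem is proved in Section~\ref{OPTIMALITY}.

\section{Statement of the problem and results}
\label{STATEMENT}

Let $\Omega\subset\R^3$ be a bounded connected open set of class $C^{1,1}$, let
$T>0$, and write $Q_t:=(0,t)\times\Omega$. We use the spaces
\begin{gather*}
 H:=L^2(\Omega),\quad V:=H^1(\Omega),\quad V_0:=H^1_0(\Omega),\quad
 W:=\{v\in H^2(\Omega):\partial_nv=0\},\\
 \ZD:=H^1(0,T;H)\cap L^\infty(0,T;V_0)\cap L^2(0,T;H^2(\Omega)),\\
 \ZN:=H^1(0,T;H)\cap L^\infty(0,T;V)\cap L^2(0,T;W).
\end{gather*}
The last two encode the boundary conditions~\eqref{Ibc}. The norm of $L^p(Q)$ or
$L^p(\Omega)$ is denoted by $\norm\cdot_p$. The following assumptions are in force
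throughout:
\begin{align}
 &\Beta:\R\to[0,+\infty]\text{ is convex and l.s.c.},\quad \Beta(0)=0,\quad
   \beta:=\partial\Beta, \label{hp1}\\
 &\pi:\R\to\R\text{ is Lipschitz continuous with constant }L,\quad
   m\in L^\infty(\Omega), \label{hp2}\\
 &\theta_0\in V_0,\quad \phi_0\in V,\quad \Beta(\phi_0)\in L^1(\Omega), \label{hp3}\\
 &g\in C^0(\R)\text{ is bounded},\quad \kappa\ge0,\quad \chi,\theta_Q\in L^2(Q),
   \label{hp4}\\
 &\umin,\umax\in L^\infty(Q),\quad \umin\le\umax\text{ a.e. in }Q. \label{hp5}
\end{align}
The control box is
$\Uad:=\{u\in L^\infty(Q):\umin\le u\le\umax\text{ a.e. in }Q\}$.
A state corresponding to $u\in\Uad$ is a triplet
$(\theta,\phi,\xi)\in\ZD\times\ZN\times L^2(Q)$ such that
\begin{align}
 &\dt\theta-\Delta\theta+\dt\phi=mu &&\text{a.e. in }Q, \label{first}\\
 &\dt\phi-\Delta\phi+\xi+\pi(\phi)=\theta,\quad \xi\in\beta(\phi)
   &&\text{a.e. in }Q, \label{second}\\
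 &\theta(0)=\theta_0,\quad\phi(0)=\phi_0 &&\text{a.e. in }\Omega. \label{cauchy}
\end{align}
A control is optimal if it minimizes the cost \eqref{cost} over~$\Uad$.

For the optimality conditions we require in addition that
\begin{align}
 &I:=D(\beta)\text{ is an open interval},\quad
  \beta\in C^1(I)\text{ is single-valued},\quad \pi,g\in C^1(\R), \label{hp6}\\
 &\theta_0\in L^\infty(\Omega),\quad\phi_0\in W,\quad
  \beta(\phi_0)\in L^\infty(\Omega), \label{hp7}
\end{align}
and we then set $\gamma:=\beta+\pi$. These are the hypotheses of
\cite[Cor.~2.4]{CGMR}, on which the optimality conditions of that paper rest,
together with its assumptions on the cost and on the control box. The only
differences are that $\beta,\pi\in C^2$ and $m\ge0$ are also assumed there.

\begin{theorem}\label{Tstate}
Assume \eqref{hp1}--\eqref{hp5} and \eqref{hp6}--\eqref{hp7}. Then every $u\in\Uad$
has a unique state. Moreover, there is a compact interval $\Lambda\subset I$,
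independent of $u$, such that $\phi\in\Lambda$ a.e. in~$Q$.
\end{theorem}

The next statement, which recovers \cite[Thm.~2.3]{CGMR}, also covers the double
obstacle.

\begin{theorem}\label{Toptimum}
Assume only \eqref{hp1}--\eqref{hp5}. Then every $u\in\Uad$ has a unique state, and
an optimal control exists.
\end{theorem}

Given $u^*\in\Uad$ with state $(\theta^*,\phi^*,\xi^*)$, the adjoint system is
\begin{align}
 &-\dt p-\Delta p-q=\kappa(\theta^*-\theta_Q) &&\text{a.e. in }Q, \label{adj1}\\
 &-\dt q-\Delta q+\gamma'(\phi^*)\,q-\dt p=\bigl(g(\phi^*)-\chi\bigr)g'(\phi^*)
  &&\text{a.e. in }Q, \label{adj2}\\
 &p(T)=q(T)=0 &&\text{a.e. in }\Omega. \label{adj3}
\end{align}
The main theorem contains \cite[Thms.~2.6 and~2.7]{CGMR}.

\begin{theorem}\label{Tmain}
Assume \eqref{hp1}--\eqref{hp5} and \eqref{hp6}--\eqref{hp7}, and let $u^*$ be an
optimal control. Then \eqref{adj1}--\eqref{adj3} has a unique solution
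$(p,q)\in\ZD\times\ZN$ and, for a.a. $(t,x)\in Q$,
\begin{equation}
 m(x)\,p(t,x)\,\bigl(r-u^*(t,x)\bigr)\ge0
 \quad\text{for every }r\in[\umin(t,x),\umax(t,x)]. \label{VI}
\end{equation}
\end{theorem}

Taking $r$ at the two ends of the interval gives the following consequence.

\begin{corollary}
In the setting of Theorem~\ref{Tmain}, $u^*=\umin$ a.e. on $\{mp>0\}$ and
$u^*=\umax$ a.e. on $\{mp<0\}$. In particular, $mp=0$ a.e. on
$\{\umin<u^*<\umax\}$.
\end{corollary}

Below, $c$ denotes constants, not always the same, that depend only on $\Omega$, $T$
and the data listed in the assumptions. They never depend on the control $u\in\Uad$.

\section{An auxiliary equation}
\label{AUX}

The two facts that we quote concern the linear problem
\begin{equation}
 \dt y-\Delta y=f\ \text{ in }Q,\qquad y(0)=y_0. \label{heat}
\end{equation}

\noindent{\bf (H1)} For $f\in L^2(Q)$ and $y_0\in V_0$ (resp.\ $y_0\in V$), problem
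\eqref{heat} has a unique solution in $\ZD$ (resp.\ $\ZN$). Its norm in that space is
at most $c(\norm f_2+\norm{y_0}_V)$, and it is given by Duhamel's formula with a
semigroup of contractions on~$H$. See \cite[Thm.~3.6]{Brezis} and, for the $H^2$
regularity in $C^{1,1}$ domains, \cite[Sect.~2.2.2]{Gri}.

\noindent{\bf (H2)} The Dirichlet heat kernel of $\Omega$ is nonnegative and is bounded
by the heat kernel of $\R^3$ (see, e.g., \cite[(1.2)]{BD}).

The heat kernel of $\R^3$ has $L^1$ norm $1$ and $L^2$ norm at most $t^{-3/4}$.
So Duhamel's formula shows that the solution $y\in\ZD$ of \eqref{heat} satisfies
\begin{equation}
 \norm y_\infty\le\norm{y_0}_\infty+4\,T^{1/4}\norm f_{\LH\infty}. \label{sup}
\end{equation}

For $v\in L^2(Q)$, let $Gv\in\ZD$ solve \eqref{heat} with $f=v$ and $y_0=0$, and put
\[
 Kv:=\dt Gv .
\]
Multiplying the equation for $Gv$ by $Kv$ gives
$\intQt|Kv|^2+\frac12\norm{\nabla Gv(t)}_2^2=\intQt v\,Kv$. Hence
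\begin{equation}
 \intQt v\,Kv\ge0\quad\text{and}\quad \intQt|Kv|^2\le\intQt|v|^2
 \qquad\text{for every }t\in(0,T]. \label{K1}
\end{equation}
If $v\in H^1(0,T;H)$ and $v(0)=0$, then $t\mapsto\int_0^t(G\dt v)(s)\,ds$ solves the
problem that defines $Gv$. Therefore
\begin{equation}
 Kv=G\dt v\qquad\text{for such }v. \label{K2}
\end{equation}
Finally, for $0<\tau<T$ let $(D_\tau v)(t):=v(t-\tau)$ if $t>\tau$, and
$(D_\tau v)(t):=0$ otherwise. By uniqueness $GD_\tau=D_\tau G$, and so
\begin{equation}
 KD_\tau=D_\tau K. \label{K3}
\end{equation}

We now fix $y_0\in V$ and consider, for $y\in\ZN$ and $\sigma,f\in L^2(Q)$, the problem
\begin{equation}
 \dt y-\Delta y+K(y-y_0)+\sigma=f\ \text{ a.e. in }Q,\qquad y(0)=y_0. \label{aux}
\end{equation}

\begin{lemma}\label{key}
$i)$ Let $F:Q\times\R\to\R$ be measurable in $(t,x)$ and Lipschitz continuous in its
last variable, uniformly in $(t,x)$, with $F(\cdot,0)\in L^2(Q)$. Then, for every
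$f\in L^2(Q)$, exactly one $y\in\ZN$ solves \eqref{aux} with $\sigma=F(\cdot,y)$.

$ii)$ Let $(y_i,\sigma_i,f_i)$, $i=1,2$, satisfy \eqref{aux}, and suppose that
$(\sigma_1-\sigma_2)(y_1-y_2)\ge-L|y_1-y_2|^2$ a.e. in~$Q$. Then
\begin{equation}
 \norm{y_1-y_2}_{\LH\infty}\le2e^{2LT}\,\norm{f_1-f_2}_{\LH1}. \label{stab}
\end{equation}
\end{lemma}

\begin{proof}
$i)$ For $v\in C^0([0,T];H)$, let $\Psi v\in\ZN$ solve \eqref{heat} with right-hand
side $f-K(v-y_0)-F(\cdot,v)$. If $N$ is the Lipschitz constant of $F$, Duhamel's
formula and \eqref{K1} give
\[
 \norm{(\Psi v_1-\Psi v_2)(t)}_2^2\le T(1+N)^2\int_0^t\norm{(v_1-v_2)(s)}_2^2\,ds .
\]
By iteration, some power of $\Psi$ is a contraction of $C^0([0,T];H)$. Thus $\Psi$ has
a unique fixed point, which lies in~$\ZN$.

$ii)$ Multiply the difference of the equations by $y:=y_1-y_2$ and integrate
over~$Q_t$. The terms coming from $-\Delta$ and $K$ are nonnegative, so that
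\[
 \frac12\norm{y(t)}_2^2\le L\int_0^t\norm{y(s)}_2^2\,ds
 +\norm{f_1-f_2}_{\LH1}\,\norm y_{\LH\infty}.
\]
Gronwall's lemma yields \eqref{stab}.
\end{proof}

\section{The state system}
\label{STATE}

For $u\in\Uad$, let $w_u\in\ZD$ solve \eqref{heat} with right-hand side $mu$ and initial
value~$\theta_0$. By (H1), $\norm{w_u}_{\ZD}\le c$. Let $\phi\in\ZN$ with
$\phi(0)=\phi_0$. In view of \eqref{K2}, a function $\theta\in\ZD$ satisfies
\eqref{first} and $\theta(0)=\theta_0$ if and only if
\begin{equation}
 \theta=w_u-G\dt\phi=w_u-K(\phi-\phi_0). \label{temp}
\end{equation}
The state system is therefore equivalent to \eqref{temp} together with
\begin{equation}
 \dt\phi-\Delta\phi+K(\phi-\phi_0)+\xi+\pi(\phi)=w_u,\qquad
 \xi\in\beta(\phi),\qquad\phi(0)=\phi_0. \label{red}
\end{equation}
Since $\beta$ is monotone, Lemma~\ref{key}\,$ii)$ applies to any two states, with
$\sigma_i=\xi_i+\pi(\phi_i)$. Combining it with \eqref{temp} and \eqref{K1}, we get
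\begin{equation}
 \norm{\theta_1-\theta_2}_2+\norm{\phi_1-\phi_2}_2
 \le c\,\norm{G(m(u_1-u_2))}_2\le c\,\norm{u_1-u_2}_2 . \label{lip}
\end{equation}
In particular, each control has at most one state, because $\xi$ is determined
by~\eqref{second}. So far only \eqref{hp1}--\eqref{hp5} have been used.

\begin{proof}[Proof of Theorem~\ref{Tstate}]
We have $0\in I$ by \eqref{hp1}. Also, $\beta$ tends to $+\infty$ at a finite right
end of $I$ and to $-\infty$ at a finite left end, since otherwise its graph would
not be maximal. As $\phi_0\in W\subset L^\infty(\Omega)$ and $\beta(\phi_0)$ is
bounded, the values of $\phi_0$ lie in some interval $[a_-,a_+]\subset I$ with
$a_-\le0\le a_+$.

Let $\Lambda$ be any compact interval with $[a_-,a_+]\subset\Lambda\subset I$. Let
$\gamma_\Lambda:\R\to\R$ be the continuous function that equals $\gamma$ on $\Lambda$
and is constant on each side of~$\Lambda$. It is Lipschitz continuous, and
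$r\mapsto\gamma_\Lambda(r)+Lr$ is nondecreasing. By Lemma~\ref{key}\,$i)$, there is
$\phi\in\ZN$ such that
\begin{equation}
 \dt\phi-\Delta\phi+K(\phi-\phi_0)+\gamma_\Lambda(\phi)=w_u,\qquad\phi(0)=\phi_0.
 \label{trunc}
\end{equation}
Define $\theta\in\ZD$ by \eqref{temp}. It suffices to choose $\Lambda$, independently
of $u$, so that $\phi\in\Lambda$ a.e. in $Q$, for then \eqref{trunc} is \eqref{red}
with $\xi=\beta(\phi)$.

\medskip\noindent{\bf A bound for the temperature.}
The constants in this step do not depend on $\Lambda$ or on $\tau\in(0,T)$. The delayed
function $\phi_\tau:=\phi_0+D_\tau(\phi-\phi_0)$ belongs to $\ZN$, because
$\phi_0\in W$. By \eqref{K3}, it solves \eqref{trunc} with $w_u$ replaced by
\[
 f_\tau(t):=\gamma(\phi_0)-\Delta\phi_0\ \text{ for }t<\tau,\qquad
 f_\tau(t):=w_u(t-\tau)\ \text{ for }t>\tau.
\]
Splitting the time integral at $\tau$, we find
\[
 \norm{w_u-f_\tau}_{\LH1}
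 \le\tau\bigl(\norm{w_u}_{\LH\infty}+\norm{\gamma(\phi_0)-\Delta\phi_0}_2
 +\norm{\dt w_u}_{\LH1}\bigr)\le c\,\tau .
\]
So \eqref{stab} gives $\norm{\phi(t)-\phi(t-\tau)}_2\le c\,\tau$ for $\tau\le t\le T$,
whence $\norm{\dt\phi}_{\LH\infty}\le c$. Since
$\dt\theta-\Delta\theta=mu-\dt\phi$, estimate \eqref{sup} yields
\begin{equation}
 \norm\theta_\infty\le M,\quad\text{with $M$ independent of $\Lambda$ and $u$.}
 \label{M}
\end{equation}

\medskip\noindent{\bf Choice of the truncation.}
We need smooth functions $b_\pm:[0,T]\to I$ with
\begin{equation}
 b_+\ge a_+,\quad b_+'+\gamma(b_+)\ge M,\qquad
 b_-\le a_-,\quad b_-'+\gamma(b_-)\le-M. \label{bar}
\end{equation}
If $\sup I<+\infty$, let $b_+$ be a constant close enough to $\sup I$. Otherwise, take
\[
 b_+(t):=\bigl(a_++M+|\gamma(0)|\bigr)\,e^{(L+1)t}.
\]
Then $\gamma(b_+)\ge\gamma(0)-Lb_+$, so that $b_+'+\gamma(b_+)\ge b_++\gamma(0)\ge M$.
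The function $b_-$ is defined symmetrically. We now fix $\Lambda:=[b_-(T),b_+(T)]$,
which contains $[a_-,a_+]$ and the ranges of~$b_\pm$.

For this $\Lambda$, relations \eqref{temp} and \eqref{trunc}--\eqref{bar} show that
$z:=\phi-b_+\in\ZN$ satisfies
\[
 \dt z-\Delta z+\gamma_\Lambda(\phi)-\gamma_\Lambda(b_+)\le\theta-M\le0,\qquad z(0)\le0.
\]
Multiplying by the positive part $z^+$ gives
$\frac12\norm{z^+(t)}_2^2\le L\int_0^t\norm{z^+(s)}_2^2\,ds$, and so $z^+=0$.
Thus $\phi\le b_+$. In the same way $\phi\ge b_-$, and therefore $\phi\in\Lambda$
a.e. in~$Q$.
\end{proof}

\section{Existence of an optimal control}
\label{OPTIMUM}

This section proves Theorem~\ref{Toptimum} by standard arguments and plays no role in
the proof of Theorem~\ref{Tmain}. We use the fact that $\ZD$ and $\ZN$ embed in
$H^1(Q)$, hence compactly in $L^2(Q)$.

We first solve \eqref{red} for a general graph. The Yosida approximation $\beta_\eps$
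is nondecreasing and Lipschitz continuous, $\beta_\eps(0)=0$, and its primitive
vanishing at $0$ lies between $0$ and $\Beta$ (see \cite[Ch.~II]{Brezis}).
Lemma~\ref{key}\,$i)$ provides $\phi_\eps\in\ZN$ with $\phi_\eps(0)=\phi_0$ and
\[
 \dt\phi_\eps-\Delta\phi_\eps+\beta_\eps(\phi_\eps)
 =f_\eps:=w_u-K(\phi_\eps-\phi_0)-\pi(\phi_\eps).
\]
Multiplying by $\phi_\eps$ and using \eqref{K1} and Gronwall's lemma, we bound
$\phi_\eps$, and hence $f_\eps$, in $L^2(Q)$ uniformly in~$\eps$. Multiplying by
$\beta_\eps(\phi_\eps)$ then gives
$\norm{\beta_\eps(\phi_\eps)}_2^2\le2\int_\Omega\Beta(\phi_0)+\norm{f_\eps}_2^2$, and
(H1) bounds $\phi_\eps$ in~$\ZN$. Along a sequence $\eps\to0$, we have
$\phi_\eps\to\phi$ weakly star in $\ZN$ and strongly in $L^2(Q)$, while
$\beta_\eps(\phi_\eps)\to\xi$ weakly in $L^2(Q)$. Now
$\beta_\eps(\phi_\eps)\in\beta(\phi_\eps-\eps\beta_\eps(\phi_\eps))$, and the maximal
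monotone operator induced by $\beta$ on $L^2(Q)$ is strongly--weakly closed. Hence
$\xi\in\beta(\phi)$, and \eqref{red} holds. Uniqueness was shown in
Section~\ref{STATE}.

Next, $\Uad$ is nonempty and weakly compact in $L^2(Q)$, so some minimizing sequence
$\{u_n\}$ converges weakly to an element $u^*\in\Uad$. As $G$ is compact on $L^2(Q)$,
the first inequality in \eqref{lip} shows that $\theta_n\to\theta^*$ and
$\phi_n\to\phi^*$ in $L^2(Q)$. Since $g$ is bounded and continuous,
$\calJ(u_n)\to\calJ(u^*)$, and $u^*$ is optimal. \qed

\section{Necessary optimality conditions}
\label{OPTIMALITY}

We now prove Theorem~\ref{Tmain}. Let $\Lambda$ be the interval given by
Theorem~\ref{Tstate}.

\medskip\noindent{\bf The adjoint system.}
After the substitution $t\mapsto T-t$, system \eqref{adj1}--\eqref{adj3} reads
\[
 \dt p-\Delta p=q+f_1,\qquad \dt q-\Delta q+\dt p+\alpha q=f_2,\qquad p(0)=q(0)=0,
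\]
where $\alpha\in L^\infty(Q)$ and $f_1,f_2\in L^2(Q)$ because $\phi^*\in\Lambda$.
The conditions on $p\in\ZD$ say exactly that $p=G(q+f_1)$. What remains is
\[
 \dt q-\Delta q+Kq+\alpha q=f_2-Kf_1,\qquad q(0)=0.
\]
By Lemma~\ref{key}\,$i)$ with $F(t,x,r)=\alpha(t,x)\,r$, this problem has a unique
solution $q\in\ZN$. This proves the first assertion, and we return to the original
time variable.

\medskip\noindent{\bf The increment of the cost.}
For $r\in I$, and omitting the dependence on $(t,x)$, put
\[
 \calH(r):=\tfrac12\bigl(g(r)-\chi\bigr)^2-q\,\gamma(r).
\]
This function is $C^1$ in $r$, and
\begin{equation}
 |\calH'(r)|\le c\,(1+|\chi|+|q|)\in L^2(Q)\qquad\text{for every }r\in\Lambda.
 \label{dom}
\end{equation}
Equation \eqref{adj2} becomes $-\dt q-\Delta q-\dt p=\calH'(\phi^*)$.

Take any $u\in\Uad$, with state $(\theta,\phi,\xi)$. The differences
$\zeta:=\theta-\theta^*$ and $\eta:=\phi-\phi^*$ vanish at $t=0$ and satisfy
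\[
 \dt\zeta-\Delta\zeta+\dt\eta=m(u-u^*),\qquad
 \dt\eta-\Delta\eta-\zeta+\gamma(\phi)-\gamma(\phi^*)=0.
\]
Multiply these equations by $p$ and $q$, respectively, add, and integrate by parts
over~$Q$. No boundary terms arise, since $\zeta,p\in\ZD$, $\eta,q\in\ZN$ and
$p(T)=q(T)=0$. The adjoint equations then give
\[
 \intQ mp\,(u-u^*)=\kappa\intQ(\theta^*-\theta_Q)\,\zeta+\intQ\calH'(\phi^*)\,\eta
 +\intQ q\,\bigl(\gamma(\phi)-\gamma(\phi^*)\bigr).
\]
On the other hand, by the definitions of $\calJ$ and $\calH$,
\[
 \calJ(u)-\calJ(u^*)=\kappa\intQ(\theta^*-\theta_Q)\,\zeta+\frac\kappa2\norm\zeta_2^2
 +\intQ\bigl(\calH(\phi)-\calH(\phi^*)\bigr)
 +\intQ q\,\bigl(\gamma(\phi)-\gamma(\phi^*)\bigr).
\]
Subtracting, we obtain the exact formula
\begin{equation}
 \calJ(u)-\calJ(u^*)=\intQ mp\,(u-u^*)+\frac\kappa2\norm\zeta_2^2+\intQ\rho\,\eta,
 \label{incr}
\end{equation}
where $\rho:=\int_0^1\bigl(\calH'(\phi^*+s\eta)-\calH'(\phi^*)\bigr)\,ds$. Note that
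$\phi^*+s\eta\in\Lambda$ for $0\le s\le1$.

\medskip\noindent{\bf Conclusion.}
Let $v:=\umin$ on $\{mp>0\}$ and $v:=\umax$ elsewhere. Apply \eqref{incr} to
$u_n:=u^*+(v-u^*)/n\in\Uad$, and denote the corresponding functions by $\zeta_n$,
$\eta_n$ and~$\rho_n$. By \eqref{lip}, $\norm{\zeta_n}_2+\norm{\eta_n}_2\le c/n$.
In particular $\sum_n\norm{\eta_n}_2^2<\infty$, so $\eta_n\to0$ a.e. in~$Q$. The
continuity of $\calH'$ in $r$, the bound \eqref{dom} and dominated convergence give
$\norm{\rho_n}_2\to0$. Since $u^*$ is optimal,
\[
 0\le n\bigl(\calJ(u_n)-\calJ(u^*)\bigr)
 \le\intQ mp\,(v-u^*)+\frac cn+c\,\norm{\rho_n}_2 .
\]
Letting $n\to\infty$, we find $\intQ mp\,(v-u^*)\ge0$. By the choice of $v$ the
integrand is nonpositive, so $mp\,u^*=mp\,v$ a.e. in~$Q$. At almost every point, and
for every $r\in[\umin,\umax]$, we thus have $mp\,(r-u^*)=mp\,(r-v)\ge0$.
This is~\eqref{VI}. \qed

\end{document}
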